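\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{A short proof of the first-order optimality conditions for a
two-dimensional elliptic control problem with exponential nonlinearity and
Dirac measure data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the equation
$-\Delta y+e^y-1=f_0+\sum_{i=1}^k\eta_i\delta_{x_i}$ on a bounded planar
domain, with zero boundary values and $f_0\in L^p$, $p>1$. The masses $\eta_i$
are chosen to minimize an $L^2$-tracking term plus an $\ell^1$-penalty. Nhu
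derived first-order necessary conditions for the masses below the critical
value $4\pi$, assuming that the local minimizer is strict if some mass equals
$4\pi$. We give a short, self-contained proof of this theorem that needs
neither strictness nor regularity of the boundary. One subcritical mass is
varied at a time, and the state is perturbed by a cut-off logarithm plus a
bounded $H^1_0$-function. A single variational lemma provides both this
function and the adjoint state. Testing their equations against each other
yields the optimality conditions, without regularization and without a
control-to-state operator.
\end{abstract}

\noindent\textbf{Keywords} Optimal control $\cdot$ Exponential nonlinearity
$\cdot$ Dirac measure $\cdot$ Adjoint state $\cdot$ Optimality condition

\smallskip
\noindent\textbf{Mathematics Subject Classification} 49K20 $\cdot$ 35J61

\section{Introduction}
\label{sec:introduction}

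Liouville-type equations with point sources describe conformal metrics with
conical singularities and occur in mean field theory; see, e.g.,
\cite{ChenLin2015}. When the exponential term is absorbing, it limits the
strength of the sources: V\'azquez \cite{Vazquez1983} showed that, in the
plane, the largest point mass compatible with a solution is $4\pi$.

Measures are used as controls because they lead to sparse optimal solutions.
Casas, Clason, and Kunisch \cite{CasasClasonKunisch2012} studied such problems
for linear elliptic equations, and Casas and Kunisch \cite{CasasKunisch2014}
did so for semilinear ones. Ot\'arola \cite{Otarola} treated semilinear
problems in which the controls are the masses of finitely many Dirac measures.
The growth conditions in these works exclude the exponential function.

The exponential case was considered by Nhu, whose main result
\cite[Thm.~2.2]{Nhu2025} is a first-order optimality system. The proof given
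there starts from exponential estimates of Brezis--Merle type
\cite{BrezisMerle1991} and from a solution theory for the linearized equation
with measure data. The implicit function theorem then shows that the
control-to-state operator is of class $C^1$ as long as all masses are below
$4\pi$. A minimizer with a mass equal to $4\pi$ is approximated by solutions of
box-constrained problems, and one passes to the limit in their optimality
systems. This last step requires the minimizer to be strict.

More recently, Nhu, Son, Sang, and Duy \cite{NhuSonSangDuy2026} studied a
box-constrained problem with countably many masses. They obtain directional
derivatives of the control-to-state operator from difference quotients and
Taylor-type estimates, in place of the implicit function theorem. Their
argument still uses the exponential estimates and the linearized equation with
measure data. It also requires $e^y\in L^r$ on the whole domain for some
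$r>1$, which fails as soon as one mass equals $4\pi$; see
\cite[Prop.~4.1]{Nhu2025}.

Our purpose is to prove \cite[Thm.~2.2]{Nhu2025} by one elementary argument
that covers both of its cases. The condition at a point $x_i$ involves only
variations of the mass $\eta_i$. If $\eta_i<4\pi$, we construct a state for the
mass $\eta_i+t$ in the form
\[
y+tg+w_t,\qquad w_t\in H^1_0\cap L^\infty,\qquad \norm{w_t}_{L^\infty}=O(|t|),
\]
where $g$ is the fundamental solution with pole $x_i$, cut off outside a small
disc. Near the other points the perturbation is bounded, so that $e^y\in L^1$
is enough there, and it does not matter whether the other masses are critical.
Moreover, $w_t$ and the adjoint state lie in the same space, and each is a
test function for the equation of the other. This gives the expansion of the
cost in $t$. We use no existence, uniqueness, or comparison theorem for
equations with measure data. The only elliptic estimate taken from the
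literature is the classical $L^\infty$-bound \eqref{eq:Poisson} for Poisson's
equation.

Several ingredients have precedents. Subtracting the fundamental solution and
truncating a minimizer are classical devices; see \cite{Ponce} for background
on absorption problems. The idea of expanding a cost through the adjoint
equation, without differentiating the state, is used in shape optimization by
Ito, Kunisch, and Peichl \cite{ItoKunischPeichl2008}. The higher integrability
of $e^y$ near a subcritical point, and the resulting continuity of the adjoint
state there, were observed in \cite{Nhu2025}. The equation for the increment of
the state and Taylor-type bounds for its exponential appear in
\cite[Thm.~4.1]{NhuSonSangDuy2026}. Everything we need from these sources is
proved below.

Section~\ref{sec:setting} states the problem and the theorem.
Section~\ref{sec:auxiliary} contains the variational lemma, and
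Section~\ref{sec:state} uses it to construct the perturbed states. The proof of
the theorem is completed in Section~\ref{sec:proof}.

\paragraph{Notation.}
We write $B_\rho$ for the open disc of radius $\rho$ centered at the origin,
$1_A$ for the indicator function of a set $A$, and $\bm e_i$ for the $i$-th
unit vector of $\R^k$. The conjugate exponent of $r$ is $r'$, and
$s^+:=\max\{s,0\}$. We set
\[
V:=H^1_0(\Omega)\cap L^\infty(\Omega),\qquad
\Phi(x):=\frac1{2\pi}\ln\frac1{|x|},
\]
so that $-\Delta\Phi=\delta_0$ in $\R^2$. Constants denoted by $C$ may change
from line to line, but never depend on the perturbation parameter $t$.

\section{Problem setting and main result}
\label{sec:setting}

Let $\Omega\subset\R^2$ be a bounded domain with boundary $\Gamma$. The data
are distinct points $x_1,\dots,x_k\in\Omega$, functions $f_0\in L^p(\Omega)$
with $p>1$ and $y_d\in L^2(\Omega)$, and a number $\kappa>0$. For
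$\bm\eta=(\eta_1,\dots,\eta_k)\in\R^k$, the state equation is
\begin{equation}
\label{eq:state}
-\Delta y+(e^y-1)=f_0+\sum_{i=1}^k\eta_i\delta_{x_i}\ \text{ in }\Omega,
\qquad y=0\ \text{ on }\Gamma.
\end{equation}
We use the notion of solution from \cite{Nhu2025}: the pair $(y,\bm\eta)$ is
\emph{admissible} if $y\in W^{1,q}_0(\Omega)$ for all $1\le q<2$,
$e^y\in L^1(\Omega)$, and the equation in \eqref{eq:state} holds in the sense
of distributions. In that case $y\in L^2(\Omega)$ by Sobolev's embedding. The
control problem reads
\begin{equation}
\label{eq:P}\tag{P}
\min\Big\{J(y,\bm\eta):=\frac12\norm{y-y_d}_{L^2(\Omega)}^2
+\kappa\sum_{i=1}^k|\eta_i|\ \Big|\ (y,\bm\eta)\text{ is admissible}\Big\},
\end{equation}
and local minimality refers to the norm of $L^2(\Omega)\times\R^k$. This
includes the pairs that are optimal among all admissible pairs with nearby
controls. The set of critical indices is
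$I_{4\pi}(\bm\eta):=\{i\mid\eta_i=4\pi\}$.

\begin{theorem}
\label{thm:main}
Let $(\bar y,\bar{\bm\eta})$ be a local minimizer of \eqref{eq:P}; in
particular, it satisfies \eqref{eq:state}. Then $\bar\eta_i\le4\pi$ for all
$i$, and there is a $\bar\varphi\in H^1_0(\Omega)\cap L^\infty(\Omega)$ with
\begin{equation}
\label{eq:adjoint}
-\Delta\bar\varphi+e^{\bar y}\bar\varphi=\bar y-y_d\ \text{ in }\Omega,
\qquad\bar\varphi=0\ \text{ on }\Gamma.
\end{equation}
For every $i\notin I_{4\pi}(\bar{\bm\eta})$, the function $\bar\varphi$ is
continuous in a neighborhood of $x_i$, and
\begin{equation}
\label{eq:sign}
\left\{
\begin{aligned}
&-\bar\varphi(x_i)/\kappa=1&&\text{if }\bar\eta_i\in(0,4\pi),\\
&-\bar\varphi(x_i)/\kappa\in[-1,1]&&\text{if }\bar\eta_i=0,\\
&-\bar\varphi(x_i)/\kappa=-1&&\text{if }\bar\eta_i<0.
\end{aligned}
\right.
\end{equation}
\end{theorem}

The proof is given in Section~\ref{subsec:proof}.

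\begin{remark}
These are the conclusions of \cite[Thm.~2.2]{Nhu2025}. There it is assumed in
addition that $\Gamma$ is Lipschitz, and that either
$I_{4\pi}(\bar{\bm\eta})=\emptyset$ or the local minimizer is strict. As in
\cite{Nhu2025}, no condition is asserted at a critical index.
\end{remark}

\section{An auxiliary result on elliptic equations with an integrable
coefficient}
\label{sec:auxiliary}

We recall a classical fact. Let $1<r<\infty$ and $f\in L^r(\Omega)$. Since
$H^1_0(\Omega)\hookrightarrow L^{r'}(\Omega)$, the equation $-\Delta\psi=|f|$
has a unique weak solution $\psi\in H^1_0(\Omega)$. By
\cite[Thms.~8.1 and~8.16]{GilbargTrudinger}, it satisfies
\begin{equation}
\label{eq:Poisson}
0\le\psi\le C_r\norm{f}_{L^r(\Omega)}\quad\text{a.e. in }\Omega,
\end{equation}
where $C_r$ depends only on $r$ and $\Omega$.

The next lemma will be applied with $\beta(s)=e^s-1$ to perturb the state, and
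with $\beta(s)=s$ to define the adjoint state. For the linear case and more
general operators, see also Lee \cite{Lee}.

\begin{lemma}
\label{lem:existence}
Let $0\le b\in L^1(\Omega)$ and $f\in L^r(\Omega)$ with $1<r<\infty$. Let
$\beta:\R\to\R$ be continuous with $s\beta(s)\ge0$ for all $s$. Then there is a
$w\in V$ such that $\norm{w}_{L^\infty(\Omega)}\le C_r\norm{f}_{L^r(\Omega)}$
and
\begin{equation}
\label{eq:weak}
\int_\Omega\big[\nabla w\cdot\nabla v+b\,\beta(w)v\big]dx=\int_\Omega fv\,dx
\quad\text{for all }v\in V.
\end{equation}
\end{lemma}

\begin{proof}
Put $P(s):=\int_0^s\beta\ge0$ and
\[
E(v):=\int_\Omega\Big[\frac12|\nabla v|^2+bP(v)-fv\Big]dx\in(-\infty,\infty],
\qquad v\in H^1_0(\Omega).
\]
This functional is coercive, and $E(0)=0$. It is weakly sequentially lower
semicontinuous by Rellich's theorem and Fatou's lemma. Hence it has a minimizer
$w$, and $E(w)$ is finite.

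Let $\psi$ be as in \eqref{eq:Poisson} and set
$z:=(w-\psi)^+\in H^1_0(\Omega)$, so that $w-z=\min\{w,\psi\}$. Since
$\psi\ge0$ and $P$ is nondecreasing on $[0,\infty)$, we have $P(w-z)\le P(w)$.
Therefore
\[
0\ge E(w)-E(w-z)
\ge\int_\Omega\Big[\frac12|\nabla z|^2+\nabla\psi\cdot\nabla z-fz\Big]dx
=\int_\Omega\Big[\frac12|\nabla z|^2+(|f|-f)z\Big]dx.
\]
Thus $z=0$, that is, $w\le\psi$. The same argument, applied to $-w$, $-f$, and
$s\mapsto P(-s)$, gives $-w\le\psi$. This proves the $L^\infty$-bound.

Finally, let $v\in V$. As $w$ and $v$ are bounded and $b$ is integrable, we may
differentiate $E(w+\lambda v)$ at $\lambda=0$ under the integral sign. This
yields \eqref{eq:weak}.
\end{proof}

\section{State equation}
\label{sec:state}

Throughout this section we fix an admissible pair $(y,\bm\eta)$ and an index
$i$, and we translate coordinates so that $x_i=0$. Choose $\rho\in(0,1/6)$ such
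that $B_{3\rho}\subset\Omega$ and $x_j\notin B_{3\rho}$ for $j\ne i$. Let
$\chi\in C_c^\infty(B_\rho)$ be radial, with $0\le\chi\le1$ and $\chi=1$ near
the origin, and put $g:=\chi\Phi$. Then $g\ge0$, $g\in W^{1,q}_0(\Omega)$ for
all $q<2$, $g\in L^s(\Omega)$ for all $s<\infty$, and
\begin{equation}
\label{eq:g}
-\Delta g+h=\delta_0,\qquad\text{where }
h:=2\nabla\chi\cdot\nabla\Phi+\Phi\Delta\chi\in C_c^\infty(B_\rho).
\end{equation}

We first describe the state near $x_i$. Assertion \ref{it:threshold} below, and
the use of angular means to prove it, go back to V\'azquez \cite{Vazquez1983}.

\begin{lemma}
\label{lem:local}
The following assertions hold.
\begin{enumerate}[label=(\alph*)]
\item\label{it:threshold} $\eta_i\le4\pi$.
\item\label{it:integrability} If $\eta_i<4\pi$, then there are $\tau>0$ and
$r\in(1,2]$ such that
\begin{equation}
\label{eq:integrability}
e^{y+\tau g}\in L^r(B_{2\rho})\quad\text{and}\quad e^{y+\tau g}\in L^1(\Omega).
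\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The potential $N:=\Phi*(e^y1_{B_{3\rho}})$ is nonnegative on $B_{3\rho}$,
because this disc has diameter less than $1$. The potential
$M:=\Phi*((f_0+1)1_{B_{3\rho}})$ is bounded there by H\"older's inequality. By
\eqref{eq:state} and Weyl's lemma, $y-\eta_i\Phi+N-M$ is harmonic in
$B_{3\rho}$. Hence
\begin{equation}
\label{eq:local}
|y-\eta_i\Phi+N|\le C\quad\text{a.e. in }B_{2\rho}.
\end{equation}

\noindent\emph{Ad \ref{it:threshold}.}
The mean of $\Phi(\cdot-\xi)$ over the circle $\partial B_\sigma$ equals
$\min\{\frac1{2\pi}\ln\frac1\sigma,\Phi(\xi)\}$. By Fubini's theorem and
dominated convergence, the mean of $N$ over $\partial B_\sigma$ is thus
$o(\ln\frac1\sigma)$ as $\sigma\to0$. By \eqref{eq:local} and Jensen's
inequality, the mean of $e^y$ over $\partial B_\sigma$ is at least
$\sigma^{-\eta_i/(2\pi)+o(1)}$ for a.e. small $\sigma$. Since $e^y$ is
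integrable, it follows that $\eta_i/(2\pi)\le2$.

\noindent\emph{Ad \ref{it:integrability}.}
Choose $\tau>0$ and $r\in(1,2]$ with $r(\eta_i+\tau)<4\pi$. On $B_{2\rho}$ we
have $N\ge0$ and $g\le\Phi$, so \eqref{eq:local} gives
$e^{y+\tau g}\le C|x|^{-(\eta_i+\tau)/(2\pi)}\in L^r(B_{2\rho})$. Outside
$B_\rho$, the function $e^{y+\tau g}$ equals $e^y$, which is integrable.
\end{proof}

We now vary the $i$-th mass. Here and in the next section we use the following
consequence of the power series of the exponential function: if $m\ge0$,
$0\le\theta\le1$, and $|s|\le\theta m$, then
\begin{equation}
\label{eq:Taylor}
|e^s-1|\le\theta e^m\qquad\text{and}\qquad|e^s-1-s|\le\theta^2e^m.
\end{equation}

\begin{lemma}
\label{lem:perturbation}
Assume that $\eta_i<4\pi$, and let $\tau$ be as in Lemma~\ref{lem:local}. There
is a constant $K$ with the following property. For every $t\in[-\tau,\tau]$
there is a $w_t\in V$ such that $u_t:=tg+w_t$ satisfies
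\begin{gather}
|u_t|\le|t|(g+K)\quad\text{a.e. in }\Omega,\label{eq:u-bound}\\
\int_\Omega\big[\nabla w_t\cdot\nabla v+e^y(e^{u_t}-1)v\big]dx
=t\int_\Omega hv\,dx\quad\text{for all }v\in V,\label{eq:w}
\end{gather}
and the pair $(y+u_t,\bm\eta+t\bm e_i)$ is admissible.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:existence} with
\[
b:=e^{y+tg},\qquad\beta(s):=e^s-1,\qquad f:=th-e^y(e^{tg}-1).
\]
By \eqref{eq:integrability}, $b\in L^1(\Omega)$. The function $f$ vanishes
outside $B_\rho$, and $|f|\le|t|\,(|h|+\tau^{-1}e^{y+\tau g})$ by
\eqref{eq:Taylor}. Hence $\norm f_{L^r(\Omega)}\le C|t|$, and the lemma
provides $w_t\in V$ with $\norm{w_t}_{L^\infty(\Omega)}\le K|t|$. This gives
\eqref{eq:u-bound}. Since $b\,\beta(w_t)+e^y(e^{tg}-1)=e^y(e^{u_t}-1)$,
equation \eqref{eq:weak} becomes \eqref{eq:w}.

Adding $t$ times \eqref{eq:g} to \eqref{eq:w}, we find
$-\Delta u_t+e^{y+u_t}-e^y=t\delta_{x_i}$ in the sense of distributions.
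Moreover, $u_t\in W^{1,q}_0(\Omega)$ for all $q<2$, and
$e^{y+u_t}=be^{w_t}\in L^1(\Omega)$. Together with \eqref{eq:state}, this shows
that $(y+u_t,\bm\eta+t\bm e_i)$ is admissible.
\end{proof}

\section{Objective functional and proof of the main result}
\label{sec:proof}

\subsection{Expansion of the objective functional}

Let $(y,\bm\eta)$ be admissible. Lemma~\ref{lem:existence}, with $b=e^y$,
$\beta(s)=s$, and $f=y-y_d\in L^2(\Omega)$, yields an adjoint state
$\varphi\in V$, which does not depend on any index $i$. We write its equation
as
\begin{equation}
\label{eq:phi}
\int_\Omega\nabla\varphi\cdot\nabla v\,dx=\int_\Omega Fv\,dx
\quad\text{for all }v\in V,\qquad\text{where }F:=y-y_d-e^y\varphi\in L^1(\Omega).
\end{equation}

\begin{proposition}
\label{prop:expansion}
Assume that $\eta_i<4\pi$, and let $u_t$ be as in
Lemma~\ref{lem:perturbation}. Then $\varphi$ is continuous near $x_i$ and, as
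$t\to0$,
\begin{equation}
\label{eq:expansion}
J(y+u_t,\bm\eta+t\bm e_i)-J(y,\bm\eta)
=t\varphi(x_i)+\kappa\big(|\eta_i+t|-|\eta_i|\big)+O(t^2).
\end{equation}
\end{proposition}

\begin{proof}
We keep the notation of Section~\ref{sec:state}; in particular, $x_i=0$.

\smallskip
\noindent\emph{Step 1: Continuity of $\varphi$.}
We have $-\Delta\varphi=F$ in $B_{2\rho}$, and $F\in L^r(B_{2\rho})$ by
\eqref{eq:integrability}, because $g\ge0$ and $r\le2$. Since $g$ and $h$ are
supported in $B_\rho$, convolving \eqref{eq:g} with $\varphi$ gives
\[
\varphi=g*F+h*\varphi\quad\text{a.e. in }B_\rho,
\]
where only values of $F$ and $\varphi$ in $B_{2\rho}$ are involved. Both terms
on the right are convolutions of an $L^{r'}$-function with an $L^r$-function,
and so they are continuous. We identify $\varphi$ with this continuous
representative. As $g$ and $h$ are even,
\begin{equation}
\label{eq:value}
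\varphi(x_i)=\int_\Omega(gF+h\varphi)\,dx.
\end{equation}

\noindent\emph{Step 2: The expansion.}
We use, in this order, \eqref{eq:phi} with $v=w_t$, then \eqref{eq:w} with
$v=\varphi$, and then \eqref{eq:value}:
\begin{align*}
\int_\Omega Fu_t\,dx
&=t\int_\Omega gF\,dx+\int_\Omega\nabla\varphi\cdot\nabla w_t\,dx\\
&=t\int_\Omega(gF+h\varphi)\,dx-\int_\Omega e^y(e^{u_t}-1)\varphi\,dx
=t\varphi(x_i)-\int_\Omega e^y(e^{u_t}-1)\varphi\,dx.
\end{align*}
By the definition of $F$, this means that
\[
\int_\Omega(y-y_d)u_t\,dx
=t\varphi(x_i)-\int_\Omega e^y(e^{u_t}-1-u_t)\varphi\,dx.
\]
By \eqref{eq:u-bound} and \eqref{eq:Taylor} with $\theta=|t|/\tau$ and
$m=\tau(g+K)$, the modulus of the last integral is at most
\[
\frac{t^2}{\tau^2}\,e^{\tau K}\norm\varphi_{L^\infty(\Omega)}
\norm{e^{y+\tau g}}_{L^1(\Omega)}=O(t^2).
\]
Also $\norm{u_t}_{L^2(\Omega)}^2=O(t^2)$ by \eqref{eq:u-bound}. Expanding the
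square in $J$ now gives \eqref{eq:expansion}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proof}

\begin{proof}
By Lemma~\ref{lem:local}\ref{it:threshold}, $\bar\eta_i\le4\pi$ for all $i$.
Let $\bar\varphi\in V$ be the adjoint state \eqref{eq:phi} of the pair
$(\bar y,\bar{\bm\eta})$. It solves \eqref{eq:adjoint}.

Let $i\notin I_{4\pi}(\bar{\bm\eta})$. Then $\bar\eta_i<4\pi$, and
$\bar\varphi$ is continuous near $x_i$ by Proposition~\ref{prop:expansion}. By
Lemma~\ref{lem:perturbation}, the pairs $(\bar y+u_t,\bar{\bm\eta}+t\bm e_i)$
are admissible and tend to $(\bar y,\bar{\bm\eta})$ in $L^2(\Omega)\times\R^k$
as $t\to0$. Local minimality and \eqref{eq:expansion} therefore give
\[
0\le t\bar\varphi(x_i)+\kappa\big(|\bar\eta_i+t|-|\bar\eta_i|\big)+O(t^2)
\]
for all small $t$ of either sign. We divide by $|t|$ and let $t\to0^+$ and
$t\to0^-$. If $\bar\eta_i\ne0$, we obtain
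$\bar\varphi(x_i)+\kappa\,\sign(\bar\eta_i)=0$. If $\bar\eta_i=0$, we obtain
$|\bar\varphi(x_i)|\le\kappa$. This is \eqref{eq:sign}.
\end{proof}

\section{Conclusions}

The optimality system of \cite{Nhu2025} follows from varying one subcritical
mass at a time. Once the cut-off logarithm is subtracted, such a variation
takes place in $H^1_0(\Omega)\cap L^\infty(\Omega)$, where an integrable
coefficient $e^{\bar y}$ causes no difficulty. Higher integrability is needed
only near the point whose mass is varied. For this reason, critical masses at
other points require no separate treatment, and the conditions at the
subcritical indices hold for every local minimizer on any bounded planar
domain.

\end{document}
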